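\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A dichotomy for maximum lateness of coupled tasks\\ with bounded exact delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the complexity of minimizing the maximum lateness of coupled tasks on one machine when processing times and exact delays are positive integers and the delays are bounded by a fixed constant. The processing times are unbounded. Of the 22 classes expressible in the usual triplet notation, the 15 with at most one job-dependent parameter are polynomial for every bound. The other seven are NP-hard in the strong sense from bound 2 on, or from bound 4 on for the class $(p_j,l_j,p_j)$, and polynomial for all smaller bounds. Makespan, in contrast, is polynomial for every class and every fixed bound. In particular, the problem with arbitrary tasks and common delay 1 is solvable in $O(n^2\log^2 n)$ time, whereas for common delay 2 no polynomial algorithm guarantees an absolute error of $n^{1-\varepsilon}$, for any $\varepsilon>0$, unless P${}={}$NP.
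\end{abstract}

\section{Introduction}

Coupled task scheduling and its applications are surveyed by Khatami et al.\ \cite{KSC20}. Our notation is that of Kubiak \cite{K26}. Each of $n$ jobs is a triplet $(a_j,l_j,b_j)$ with a due date $d_j$. If job $j$ starts at $S_j\geq 0$, then its first task takes the machine for $a_j$ time units, a delay of exactly $l_j$ follows, and its second task takes the machine for $b_j$ time units. Tasks may not overlap or be interrupted, but a delay may be used for tasks of other jobs. The job completes at $C_j=S_j+a_j+l_j+b_j$, and we minimize $L_{\max}=\max_j\{C_j-d_j\}$. Throughout the paper $a_j,l_j,b_j$ are positive integers and $d_j$ is an integer. In the name of a class of instances, an entry without a subscript is common to all jobs, and a repeated letter means that the entries are equal. For example, each job of the class $(p_j,p_j,b_j)$ has its delay equal to its first task.

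Most known results concern other objectives. For makespan, Orman and Potts \cite{OP97} showed that the classes $(p,p,b_j)$, $(a_j,p,p)$ and $(p,l,p)$ are polynomial, and that $(a,l,b_j)$, $(a_j,l,b)$, $(p,l_j,p)$ and $(p_j,p_j,p_j)$ are NP-hard in the strong sense. Yu et al.\ \cite{YHL04} added $(1,l_j,1)$ to the hard classes. For total completion time see Chen and Zhang \cite{CZ21} and Fischer and Gy\"orgyi \cite{FG22}. Maximum lateness was taken up by Kubiak \cite{K26}, who gave polynomial algorithms for $1|(p,p,b_j)|L_{\max}$ when the due dates and the $b_j$ are ordered in the same way (the agreeable case) or in opposite ways. He also pointed out that no coupled task problem was known to be easy for makespan and hard for maximum lateness.

The hardness proofs for makespan use delays that grow with the instance, and we shall see that they must, unless P${}={}$NP. To isolate the difficulty caused by due dates we therefore assume that
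\[
l_j\leq \Delta \quad\text{for all jobs } j,
\]
where $\Delta$ is a fixed constant, and we leave the tasks unbounded. The largest delay has been studied as a parameter in related models. Mallem et al.\ \cite{MHM22} proved NP-completeness for bounded exact precedence delays, with unit jobs, parallel machines and time windows; see also Bodlaender and Mallem \cite{BM26}. Our jobs are independent and have no release dates. Without delays they would be scheduled optimally in the earliest due date (EDD) order of Jackson \cite{J55}.

The paper gives the complete classification for bounded delays. Section \ref{B} introduces the tools and observes that makespan is polynomial for every fixed $\Delta$. Section \ref{U} solves $1|(a_j,1,b_j)|L_{\max}$ in $O(n^2\log^2n)$ time. Section \ref{A} gives, for every fixed $\Delta$, a polynomial algorithm for the instances that we call nearly agreeable. These include all instances of the classes $(a,l,b_j)$ and $(a_j,l,b)$, with no condition on the due dates. Section \ref{H} proves strong NP-hardness. It holds, for example, for common delay 2, and also when each job is $(1,1,b_j)$ or $(2,2,b_j)$. This gives the separation of the two objectives asked for in \cite{K26}. The same section shows that, for arbitrary tasks and a fixed common delay $l\geq 2$, the absolute error $ln$ of the EDD rule cannot be reduced to $n^{1-\varepsilon}$ in polynomial time unless P${}={}$NP. Section \ref{G} puts these results together in Theorem \ref{main}, which decides between polynomial time and strong NP-hardness for every class and every $\Delta$. The problem $1|(p,p,b_j)|L_{\max}$ is covered for each fixed $p$. We make no claim about it when $p$ is unbounded.

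\section{Blocks and shapes}\label{B}

Rounding all start times down keeps a schedule feasible, so we consider integer start times only. The \emph{span} of job $j$ is $s_j=a_j+l_j+b_j\geq 3$, and the \emph{work} of a set $X$ of jobs is $P(X)=\sum_{j\in X}(a_j+b_j)$.

Two jobs \emph{overlap} if their open intervals $(S_j,C_j)$ intersect. The connected components of this relation are the \emph{blocks} of a schedule. A block of one job is a \emph{singleton}. The \emph{length} of a block is the time from its first start to its last completion. A schedule is \emph{compact} if its blocks follow one another from time 0 without gaps. Any schedule can be made compact by shifting blocks to the left. All idle time of a compact schedule lies in delays, so it totals at most $\Delta n$.

\subsection{Jobs of the same shape}

A task is \emph{long} if its processing time exceeds $\Delta$.

\begin{lemma}\label{long}
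A long first task precedes all other tasks of its block. A long second task follows all other tasks of its block.
\end{lemma}
\begin{proof}
If $j$ is not the first job to start in its block, then $S_i<S_j<C_i$ for some job $i$. The first task of $j$ then lies in the delay of $i$, so $a_j\leq\Delta$. The second statement is symmetric.
\end{proof}

The \emph{shape} of a job is its triplet with each long processing time replaced by $*$. There are at most $\Delta(\Delta+1)^2$ shapes. We write $k\preceq i$ if the jobs $k$ and $i$ have the same shape, $a_k\leq a_i$ and $b_k\leq b_i$.

Two jobs of the same shape can be \emph{exchanged} in a compact schedule. If they have no long task, then their triplets are equal and they trade start times. Otherwise they are in different blocks by Lemma \ref{long}. We put each of them in the block of the other, keeping the position of the delay relative to the remaining jobs of that block, and we make the schedule compact with the same order of blocks. By Lemma \ref{long} only the outermost tasks of the two blocks change their lengths, so the result is feasible. The order in which the other jobs start does not change.

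\begin{lemma}\label{exch}
An exchange of $i$ and $k$ preserves the makespan. If $i$ starts before $k$ and $k\preceq i$, then after the exchange $i$ completes at the former completion time of $k$, and no other job completes later than before.
\end{lemma}
\begin{proof}
This is clear for equal triplets. Otherwise one block gains the length that the other loses. For the second statement let $\delta=a_i-a_k\geq 0$ and $\delta'=b_i-b_k\geq 0$. The remaining jobs of the earlier block advance by $\delta$, the blocks in between by $\delta+\delta'$, and the remaining jobs of the later block by $\delta'$. Job $k$ completes at $C_i-\delta-\delta'$ and job $i$ at $C_k$. No other job moves.
\end{proof}

\subsection{Schedules that follow given lists}

Suppose that a set of jobs is partitioned into lists. A schedule \emph{follows} the lists if it starts the jobs of each list in the order of that list. The next lemma uses a graph of local patterns, in the manner of the algorithm of Ahr et al.\ \cite{ABGOR04} for identical jobs.

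\begin{lemma}\label{lists}
Fix $\Delta$ and $r$. Let a set $X$ of at most $n$ jobs be partitioned into $r$ lists, and let $I\geq 0$ be an integer. Among the schedules of $X$ that follow the lists and have makespan at most $P(X)+I$, one with minimum $L_{\max}$ can be found, or shown not to exist, in time polynomial in $I$ and the input size.
\end{lemma}
\begin{proof}
Build a schedule by adding the jobs in the order of their start times. The \emph{state} of a partial schedule consists of the number of jobs taken from each list, the time $\tau$ at which the latest first task ends (initially 0), and the \emph{pending} second tasks, those that start at $\tau$ or later, with their start times. All other tasks of the partial schedule end by $\tau$.

The pending tasks start at distinct times among $\tau,\dots,\tau+\Delta$. Relative to $\tau$ there are thus at most $(n+1)^{\Delta+1}$ possibilities for them. The counts and the pending tasks determine the work done by time $\tau$, and $\tau$ exceeds this work by one of $0,\dots,I$. Hence there are at most $(n+1)^{r+\Delta+1}(I+1)$ states.

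Draw an arc from a state with time $\tau$ to a state with time $\tau'$ if the latter results from starting the next job $j$ of some list at $\tau'-a_j\geq\tau$, neither task of $j$ overlaps a pending task, and $C_j\leq P(X)+I$. Label the arc $C_j-d_j$. The graph is acyclic, and the required schedules correspond to the paths from the initial state to the states with all lists exhausted. It remains to find such a path whose largest label is minimum, which takes polynomial time.
\end{proof}

\begin{corollary}\label{cmax}
For every fixed $\Delta$, the problem $1|(a_j,l_j,b_j),\,l_j\leq\Delta|C_{\max}$ is polynomial.
\end{corollary}
\begin{proof}
List the jobs of each shape in any order. By Lemma \ref{exch} some optimal schedule follows these lists. Apply Lemma \ref{lists} for $I=0,\dots,\Delta n$.
\end{proof}

We also record how much is lost by leaving the delays unused.

\begin{lemma}\label{edd}
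The compact schedule of singletons in the EDD order has maximum lateness at most $\Delta n$ above the optimum.
\end{lemma}
\begin{proof}
Number the jobs in the EDD order. Job $j$ has lateness at most $P(\{1,\dots,j\})+\Delta n-d_j$. In any schedule, the last of the jobs $1,\dots,j$ to complete has lateness at least $P(\{1,\dots,j\})-d_j$.
\end{proof}

\section{Unit delay case}\label{U}

In this section $l_j=1$ for all jobs. If $S_i<S_j<C_i$, then the first task of $j$ fills the delay of $i$, and the second task of $i$ must fill the delay of $j$. No room is left for a third job. A block is therefore a singleton or an \emph{interlaced pair} $(i,j)$ with $b_i=1$ and $a_j=1$. The pair has length $s_i+s_j-2$, and $C_i=C_j-b_j$. We call its two jobs \emph{mates}.

In a compact schedule, $C_j$ is the total span of the jobs that start no later than $j$, less 2 for each pair among them. This gives two operations on compact schedules.

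\begin{itemize}
\item \emph{Deleting} a job $i$ leaves its mate, if any, as a singleton. The jobs after $i$ advance by $s_i-2$ if $i$ had a mate, and by $s_i$ otherwise.
\item Let $i$ start before $k$, let $s_k\leq s_i$, and let each of them have the unit task, if any, that the position of the other requires. Then \emph{swapping} them makes $i$ complete at the former $C_k$ and delays no other job.
\end{itemize}

\subsection{The last block}

Fix an integer $\lambda$. A schedule is \emph{on time} if $L_{\max}\leq\lambda$, and job $j$ is \emph{available at} $t$ if $t\leq d_j+\lambda$. For a set $X$ with at least one job available at $t$, define a block $B(X,t)$ by the first of the following rules that applies.

\begin{enumerate}[label=(R\arabic*)]
\item Some job $j\in X$ available at $t$ has $a_j>1$ and $b_j>1$. The block is the singleton $j$.
\item Some job of $X$ available at $t$ has a unit first task. Let $j$ be such a job of largest span. If some job of $X\setminus\{j\}$ with a unit second task is available at $t-b_j$, then let $i$ be such a job of largest span, and the block is $(i,j)$. Otherwise the block is the singleton $j$.
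\item The block is the singleton $j$, where $j\in X$ has the largest span among the jobs available at $t$.
\end{enumerate}

The block $B(X,t)$ is on time when it ends at $t$. Choosing the longest available job from the end of the schedule goes back to Smith \cite{S56}, and it is used in \cite[Section 5]{K26} for jobs whose roles in the pairs are given. Here the rules choose the roles as well.

\begin{lemma}\label{last}
Let $t$ be the minimum makespan of an on-time schedule of $X\neq\emptyset$. Then some on-time schedule of $X$ with makespan $t$ ends with $B(X,t)$.
\end{lemma}
\begin{proof}
Take a compact on-time schedule of makespan $t$. Its last job $k$ is available at $t$. Each change made below keeps the schedule on time and does not increase its makespan. By minimality the makespan stays equal to $t$.

Under (R1), job $j$ cannot have a mate. Delete it and put it at the end.

Under (R3), both $j$ and $k$ have a unit second task and a first task longer than 1. Swap them if they differ. The last job is then $j$, and it is a singleton because $a_j>1$.

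Under (R2), we first make $j$ the last job. Suppose that $k\neq j$. If $a_k>1$, then $k$ is a singleton, and $b_k=1$ since (R1) does not apply. Delete $j$ and form the pair $(k,j)$. This adds $s_j-2$ to the makespan, and the deletion has saved at least as much. If $a_k=1$, then $s_k\leq s_j$ and we swap $j$ and $k$. The swap is allowed: if $j$ is the first job of a pair, then $s_j=3$, so $s_k=3$ and $b_k=1$.

Now $j$ is last. A mate of $j$ has a unit second task and is available at $t-b_j$. So if (R2) finds no job $i$, then $j$ is a singleton, as required. Suppose that it finds $i$. If $j$ is a singleton, then delete $i$ and form the pair $(i,j)$. The makespan does not grow, and $i$ completes by $t-b_j$. If $j$ has a mate $k'\neq i$, then $s_{k'}\leq s_i$ and we swap $i$ and $k'$. This swap is allowed too: if $i$ is the second job of a pair, then $s_i=3$, so $a_{k'}=1$.
\end{proof}

\subsection{The algorithm for the unit delay case}

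A \emph{run} begins with the set $X$ of all jobs and an integer $t$. It places $B(X,t)$ so that the block ends at $t$, removes its jobs from $X$, subtracts its length from $t$, and repeats. The run fails if at some point $X\neq\emptyset$ and no job of $X$ is available, or if $t$ becomes negative. A successful run gives an on-time schedule.

\begin{theorem}\label{unit}
The problem $1|(a_j,1,b_j)|L_{\max}$ can be solved in $O(n^2\log^2n)$ time.
\end{theorem}
\begin{proof}
Suppose that $t$ is the minimum on-time makespan of $X$, and let $t'$ be $t$ less the length of $B(X,t)$. By Lemma \ref{last} the remaining jobs have an on-time schedule of makespan $t'$. They have no shorter one, since appending $B(X,t)$ to it would contradict the choice of $t$. By induction, the run that begins with the minimum on-time makespan of all jobs succeeds. That makespan equals $\sum_js_j-2h$ for an integer $0\leq h\leq n/2$. Thus $O(n)$ runs decide whether an on-time schedule exists.

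The times at which a run tests availability decrease. A run therefore takes $O(n\log n)$ time if the available jobs are kept in three priority queues, for $a_j=1$, for $b_j=1$, and for the rest. By Lemma \ref{edd} the optimal $\lambda$ is one of $n+1$ consecutive integers, and binary search finds it with $O(\log n)$ tests.
\end{proof}

\section{Nearly agreeable case}\label{A}

Let $\Delta$ be any fixed bound. A set of jobs is \emph{agreeable} if it can be listed as $j_1\preceq j_2\preceq\cdots$ with $d_{j_1}\leq d_{j_2}\leq\cdots$. Jobs with equal triplets are always agreeable. A job is \emph{isolated} if it is a singleton in every schedule of the instance. An instance is \emph{nearly agreeable} if it comes with a partition of its jobs into three possibly empty sets:
\begin{itemize}
\item a set $E$ of isolated jobs;
\item a set $F$ of jobs of one shape that has a long task, any two of them comparable under $\preceq$;
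\item a remainder, in which the jobs of each shape are agreeable.
\end{itemize}
The due dates in $E$ and $F$ are arbitrary.

\subsection{Order of the jobs outside $F$}

List $E$ in the EDD order, and list each shape of the remainder in its agreeable order. This gives at most $\Delta(\Delta+1)^2+1$ lists.

\begin{lemma}\label{order}
Some optimal schedule follows these lists.
\end{lemma}
\begin{proof}
Take a compact optimal schedule. If it does not follow some list, then two jobs $i$ and $k$ start consecutively among the jobs of that list, in this order, although $k$ precedes $i$ in the list. In particular $d_k\leq d_i$. If they belong to $E$, then move the singleton $i$ to the position just after $k$. Otherwise exchange them and use Lemma \ref{exch}. In either case $i$ completes at the former $C_k$ and no other job is delayed, so the schedule stays optimal. The total number of inversions in the lists decreases, so the process ends.
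\end{proof}

\subsection{Splitting at the shortest job of $F$}

The jobs of $F$ need not follow a fixed order. We decompose the schedule at the shortest of them. The sets used for this are those of Lawler's algorithm for total tardiness \cite{L77}. A decomposition at the shortest job was introduced for that problem by Della Croce et al.\ \cite{DTBG98}.

Number the jobs of $F$ as $1,\dots,|F|$ in the EDD order. Give them distinct ranks $\rho(j)\in\{1,\dots,|F|\}$ such that $\rho(k)<\rho(i)$ implies $k\preceq i$. Let
\[
F(u,v,h)=\{j\in F: u\leq j\leq v,\ \rho(j)\geq h\}.
\]
A set $X$ of jobs is a \emph{segment} if $X\cap F$ has this form and $X$ meets each list in a set of consecutive members. Any of these parts may be empty. The number of segments is polynomial in $n$.

For a segment $X$ and an integer $0\leq I\leq\Delta n$, let $f(X,I)$ be the minimum $L_{\max}$ of a schedule of $X$ that follows the lists and has makespan at most $P(X)+I$. It is $+\infty$ if there is no such schedule, and $f(\emptyset,I)=-\infty$.

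\begin{lemma}\label{split}
Let $X$ be a segment with $|X\cap F|\geq 2$, and let $k$ be the job of lowest rank in $X\cap F$. Then
\begin{equation}\label{rec}
f(X,I)=\min\ \max\{f(X_1,I_1),\ t_1+f(X_2,I_2),\ t_1+t_2+f(X_3,I_3)\},
\end{equation}
where $t_g=P(X_g)+I_g$. The minimum is over all nonnegative integers with $I_1+I_2+I_3=I$, and over all partitions of $X$ into segments $X_1,X_2,X_3$ such that $X_2\cap F=\{k\}$ and the three parts occur in this order along each list.
\end{lemma}
\begin{proof}
Schedules for $X_1$, $X_2$ and $X_3$ can be shifted by $0$, $t_1$ and $t_1+t_2$ and joined. Hence $f(X,I)$ is at most the right-hand side.

For the converse suppose that $\lambda=f(X,I)$ is finite. Among the compact schedules that attain it, choose one with the fewest jobs of $F$ before $k$. By Lemma \ref{long} the jobs of $F$ are in distinct blocks. Let $i\in F$ precede $k$. If $d_i+\lambda\geq C_k$, then by Lemma \ref{exch} the exchange of $i$ and $k$ gives another schedule that attains $f(X,I)$, with fewer jobs of $F$ before $k$. This is impossible. So for every $j\in F$ that follows $k$ we have
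\[
d_i+\lambda<C_k<C_j\leq d_j+\lambda ,
\]
and hence $i<j$.

Write $X\cap F=F(u,v,h)$. We have shown that, for some $v'$, the jobs of $F$ before $k$ form $F(u,v',\rho(k)+1)$ and those after $k$ form $F(v'+1,v,\rho(k)+1)$. Let $X_2$ be the block of $k$, and let $X_1$ and $X_3$ be the jobs before and after this block. The schedule follows the lists, so these are segments of the required kind. Let $I_1$ and $I_2$ be the idle times in the first two parts, and let $I_3=I-I_1-I_2$. For this choice each of the three terms in (\ref{rec}) is at most $\lambda$.
\end{proof}

\subsection{The algorithm for the nearly agreeable case}

\begin{theorem}\label{near}
For every fixed $\Delta$, maximum lateness can be minimized in polynomial time on nearly agreeable instances with delays at most $\Delta$.
\end{theorem}
\begin{proof}
Compute all values $f(X,I)$ in the order of increasing $|X\cap F|$. If $|X\cap F|\leq 1$, then use Lemma \ref{lists} with $X\cap F$ as one more list. Otherwise use (\ref{rec}). It has polynomially many terms, and they involve only segments with fewer jobs of $F$. By Lemma \ref{order} the optimum is $f(X,\Delta n)$ for the set $X$ of all jobs. An optimal schedule is recovered from the minimizing choices.
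\end{proof}

\section{Two shapes with long tasks}\label{H}

We now show that two sets like $F$ can make the problem hard. The reduction starts from 3-SAT \cite{GJ79} and passes through two auxiliary problems. All numbers in it are bounded by a polynomial in the size of the formula.

\subsection{Covering windows}

An instance of the \emph{window problem} has positive integers $w_1,\dots,w_m$. Write $W_v=w_1+\dots+w_v$ and $W=W_m$. It also has an integer budget $0\leq B\leq W$ and \emph{windows} $(u_k,v_k]$, $k=1,\dots,r$, where
\[
0\leq u_k<v_k\leq m,\qquad u_1\leq\dots\leq u_r,\qquad v_1\leq\dots\leq v_r .
\]
Window $k$ has an integer demand $0\leq D_k\leq W_{v_k}$. For $x\in\{0,1\}^m$ put $A_v=\sum_{i\leq v}w_ix_i$. The vector $x$ is a solution if
\begin{equation}\label{win}
A_m\leq B\qquad\text{and}\qquad A_{v_k}-A_{u_k}\geq D_k\quad\text{for }k=1,\dots,r .
\end{equation}
The proof below passes information from row to row through inequalities, a device familiar from grid tiling \cite{MS14}.

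\begin{lemma}\label{window}
The window problem is NP-hard in the strong sense.
\end{lemma}
\begin{proof}
Take a formula with variables $\xi_1,\dots,\xi_\nu$ and $R$ clauses of at most three literals. Let $m=3\nu R$ and $Q=3R+1$. Divide the positions $1,\dots,m$ into $R$ consecutive \emph{rows}, one for each clause, and divide each row into $\nu$ consecutive \emph{cells} of three positions. The positions of a cell have \emph{values} $1,2,1$. In cell $s$ of a row, the second position has a \emph{bonus} if the clause contains $\xi_s$, and the third has a bonus if the clause contains $\neg\xi_s$. Let $w_i$ be $Q$ times the value of position $i$, plus 1 if it has a bonus. There are fewer than $Q$ bonuses. Put $B=2\nu RQ+Q-1$ and take the following windows, in this order:
\begin{itemize}
\item $(0,3s]$ with demand $2sQ$, for $s=1,\dots,\nu-1$;
\item $(t,t+3\nu]$ for $t=0,\dots,m-3\nu$, with demand $2\nu Q+1$ if the window is a row and $2\nu Q$ otherwise;
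\item $(m-3\nu+3s,m]$ with demand $2(\nu-s)Q$, for $s=1,\dots,\nu-1$.
\end{itemize}

Given a satisfying assignment, let $x$ read $010$ in cell $s$ of every row if $\xi_s$ is true, and $101$ if it is false. Each cell then has chosen value 2, any $3\nu$ consecutive positions have chosen value $2\nu$, and each row has a chosen bonus. Thus (\ref{win}) holds.

Conversely, let $x$ be a solution, and let $\pi_t$ be the total chosen value in the first $t$ positions. Since there are fewer than $Q$ bonuses, the budget gives $\pi_m\leq 2\nu R$ and the demands give
\begin{equation}\label{shift}
\pi_{t+3\nu}\geq\pi_t+2\nu\qquad (0\leq t\leq m-3\nu).
\end{equation}
They also give $\pi_{3s}\geq 2s$ and $\pi_m-\pi_{m-3\nu+3s}\geq 2(\nu-s)$ for $s=0,\dots,\nu$. Therefore
\[
2\nu R\ \geq\ \pi_m\ \geq\ \pi_{m-3\nu+3s}+2(\nu-s)\ \geq\ \pi_{3s}+2\nu(R-1)+2(\nu-s)\ \geq\ 2\nu R ,
\]
where the third step uses (\ref{shift}) $R-1$ times. All the inequalities used are thus equalities, and $\pi_{3t}=2t$ for every $t$. Each cell therefore reads $101$ or $010$. The partial sums of chosen values within the cell are $1,1,2$ and $0,2,2$, respectively.

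If cell $s$ changed from $101$ in one row to $010$ in the next, then (\ref{shift}) would fail at the first position of the cell. The opposite change would make it fail at the second position. So all rows are equal, and they define one truth assignment. Each row has chosen value exactly $2\nu$, so its demand forces a chosen bonus. The assignment satisfies every clause.
\end{proof}

\subsection{Assigning items to stages}

An instance of the \emph{stage problem} has stages $1,\dots,T$ and a set of items. Item $j$ has a color in $\{1,2\}$, a positive integer size $q_j$ and a \emph{last stage} $e_j\in\{1,\dots,T\}$. Stage $t$ has a \emph{capacity} $\kappa_t$ and \emph{quotas} $h_1(t),h_2(t)$. These are nonnegative integers, and $h_c(t)$ is at most the number of items of color $c$ with $e_j>t$. A solution assigns a stage $\sigma_j\leq e_j$ to each item so that, for every $t$, the set
\[
Y_t=\{j:\sigma_j\leq t<e_j\}
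\]
has total size at most $\kappa_t$ and contains at least $h_c(t)$ items of each color $c$.

\begin{lemma}\label{stage}
The stage problem is NP-hard in the strong sense.
\end{lemma}
\begin{proof}
Take an instance of the window problem, and let $K=W+1$ and $G=(2K+1)W+1$. For $x\in\{0,1\}^m$ define
\[
\varphi(u,v)=\sum_{i\leq u}(K+1)w_ix_i+\sum_{i\leq v}Kw_i(1-x_i)=A_u+K\bigl(W_v-(A_v-A_u)\bigr).
\]
Since $0\leq A_u<K$, the conditions (\ref{win}) are equivalent to
\begin{equation}\label{phi}
\varphi(m,m)\leq KW+B\qquad\text{and}\qquad \varphi(u_k,v_k)\leq K(W_{v_k}-D_k)+K-1\quad\text{for }k=1,\dots,r.
\end{equation}
The two colors will represent the two sums in $\varphi$.

There are $T=r+2m+1$ stages. In increasing order we denote them by
\[
1,\dots,r,\ \alpha_m,\beta_m,\ \alpha_{m-1},\beta_{m-1},\ \dots,\ \alpha_1,\beta_1,\ T .
\]
For $i=1,\dots,m$, \emph{group} $i$ has a light and a heavy item of each color. The light items have size $iG$ and last stage $\beta_i+1$. The heavy items have last stage $\beta_i$, and their sizes are $iG+(K+1)w_i$ for color 1 and $iG+Kw_i$ for color 2. We call $iG$ the \emph{base} of an item and the rest of its size its \emph{surplus}. The total surplus of all items is less than $G$, and so is $KW+B$. The quotas and capacities are as follows.
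\[
\begin{array}{l|l|l}
t & (h_1(t),h_2(t)) & \kappa_t\\ \hline
k\leq r & (u_k,v_k) & G\bigl(u_k(u_k+1)+v_k(v_k+1)\bigr)/2+K(W_{v_k}-D_k)+K-1\\
\alpha_m & (m,m) & Gm(m+1)+KW+B\\
\alpha_i,\ i<m & (i,i) & Gi(i+1)+G-1\\
\beta_i & (0,0) & Gi^2+G-1\\
T & (0,0) & 0
\end{array}
\]

Let $x$ satisfy (\ref{phi}). From group $i$ select the heavy item of color 1 and the light item of color 2 if $x_i=1$, and the other two items if $x_i=0$. Assign the selected item of color 1 to the first stage $k\leq r$ with $u_k\geq i$, and that of color 2 to the first stage $k\leq r$ with $v_k\geq i$. If there is no such stage, use $\alpha_m$. Assign every unselected item to its last stage.

For $k\leq r$ the set $Y_k$ consists of the selected items of color 1 in groups $1,\dots,u_k$ and of color 2 in groups $1,\dots,v_k$. Its surplus is $\varphi(u_k,v_k)$. The set $Y_{\alpha_i}$ consists of the selected items in groups $1,\dots,i$. Its base is $Gi(i+1)$, and for $i=m$ its surplus is $\varphi(m,m)$. The set $Y_{\beta_i}$ is $Y_{\alpha_i}$ without the heavy item of group $i$, so its base is $Gi^2$. All quotas and capacities are met.

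Conversely, take a solution of the stage problem. We show by induction on $i$ that $Y_{\alpha_i}$ consists of exactly one item of each color from each of the groups $1,\dots,i$. The last stages exclude the higher groups. The items of $Y_{\alpha_i}$ from groups below $i$ also belong to $Y_{\alpha_{i-1}}$, so there is at most one of each color from each such group. By the quota, the bases of either color in $Y_{\alpha_i}$ add up to at least $G(1+\dots+i)$, with equality only if there is exactly one item from each group. Since $\kappa_{\alpha_i}<Gi(i+1)+G$, equality holds for both colors. This completes the induction.

If $Y_{\alpha_i}$ contained both light items of group $i$, then we would have $Y_{\alpha_i}\subseteq Y_{\beta_i}$. This is impossible because $Gi(i+1)>\kappa_{\beta_i}$. The $2i$ items of $Y_{\alpha_m}$ from groups $1,\dots,i$ belong to $Y_{\alpha_i}$, and so they make up that set. Hence $Y_{\alpha_m}$ contains a heavy item of every group. Let $x_i=1$ if its item of color 1 from group $i$ is heavy, and $x_i=0$ otherwise. That item has surplus $(K+1)w_ix_i$, and the item of color 2 has surplus at least $Kw_i(1-x_i)$. The capacity of $\alpha_m$ gives the first inequality in (\ref{phi}).

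Finally let $k\leq r$. All last stages exceed $\alpha_m$, so $Y_k\subseteq Y_{\alpha_m}$. Sizes increase with the group number. By the quotas, the size of $Y_k$ is therefore at least that of the items of $Y_{\alpha_m}$ of color 1 in groups $1,\dots,u_k$ and of color 2 in groups $1,\dots,v_k$. The capacity of stage $k$ now gives the $k$th window inequality in (\ref{phi}).
\end{proof}

\subsection{Carriers and partners}

Each item will become a job with a long task, which has to share its block with a partner of the same color. The due dates of the partners will enforce the quotas. We state once what this requires of the jobs.

A \emph{kit} consists, for $c=1,2$, of a triplet $U_c$ (the \emph{partner}), a triplet $V_c(y)$ of span at least $y$ for each even $y>2\Delta$ (the \emph{carriers}), and an integer $\gamma_c\geq 0$. All delays are at most $\Delta$. Each triplet has a positive \emph{weight} $\omega$, and the following conditions hold.

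\begin{enumerate}[label=(K\arabic*)]
\item Either every $V_c(y)$ has second task $y$, or every $V_c(y)$ has first task at least $y/2$. We set $\chi=0$ in the former case and $\chi=1$ in the latter.
\item We have $\omega(U_c)+\omega(V_c(y))=y+\gamma_c$, and the two jobs can form a block of this length. Such a block is called \emph{proper}.
\item The length of any other block of partners and carriers exceeds its total weight by at least $1/2$.
\end{enumerate}

\begin{lemma}\label{kits}
Each of the following families is a kit.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $U_c=(f_c,f_c,g_c)$ and $V_c(y)=(f_c,g_c,y)$, where $(f_1,g_1)\neq(f_2,g_2)$ are pairs of positive integers and $\Delta=\max\{f_1,g_1,f_2,g_2\}$.
\item The family in \textup{(a)} with every triplet reversed.
\item $U_c=(a^*,l,c)$ and $V_c(y)=(c,l,y)$, where $a^*>l\geq 2$ and $\Delta=l$.
\item $U_c=(1,c,1)$ and $V_c(y)=(y/2,c+2,y/2)$, where $\Delta=4$.
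\end{enumerate}
\end{lemma}
\begin{proof}
Condition (K1) is clear in each case.

(a) Let the weight of a partner be its work less $1/2$, let that of a carrier be its work plus $1/2$, and let $\gamma_c=2f_c+g_c$. Starting $V_c(y)$ exactly $f_c$ time units after $U_c$ gives a block without idle time, which proves (K2). Consider a block with $u$ partners, $v$ carriers and idle time $I$. By Lemma \ref{long}, $v\leq 1$. The length exceeds the weight by $I+(u-v)/2$. A singleton has $I\geq 1$, so this excess is at least $1/2$ unless $I=0$ and $u=v=1$.

In the remaining case the block consists of some $U_c$ and $V_{c'}(y)$, and it ends with the second task of the carrier. If the carrier started first, then the partner would lie in its delay, and the delay of the partner would be idle. So the partner starts first and the tasks alternate. As there is no idle time, $f_{c'}=f_c$ and $g_{c'}=g_c$. Hence $c'=c$ and the block is proper.

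(b) Reversing time preserves blocks and their lengths, so (K2) and (K3) follow from (a).

(c) Let $\omega(U_c)=a^*+(l+c)/2$, $\omega(V_c(y))=y+(l+c)/2$ and $\gamma_c=a^*+l+c$. By Lemma \ref{long} a block has at most one partner and at most one carrier. A singleton exceeds its weight by $(l+c)/2$. In a block of $U_c$ and $V_{c'}(y)$ the partner starts first. Let its first task end $\theta$ time units before that of the carrier. Then its second task also starts $\theta$ time units before that of the carrier, and the possible values are $\max\{c,c'\}\leq\theta\leq l$. The length $a^*+\theta+l+y$ exceeds the weight by $\theta-(c+c')/2$. This is 0 if $\theta=c=c'$ and at least $1/2$ otherwise.

(d) Let $\omega(U_1)=1/2$, $\omega(U_2)=3/2$, $\omega(V_c(y))=y+c+2-\omega(U_c)$ and $\gamma_c=c+2$. A block of $u$ partners and no carrier has length at least $2u$ and weight at most $3u/2$. By Lemma \ref{long}, a block that contains $V_c(y)$ has length $y+c+2$, and its other jobs are partners inside the delay of the carrier. A delay of 3 holds one $U_1$ or nothing. A delay of 4 holds either one $U_2$, which leaves no room for another job, or at most two copies of $U_1$. Conditions (K2) and (K3) follow.
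\end{proof}

\subsection{The scheduling instance}\label{inst}

Take a kit, an instance of the stage problem and an integer $N\geq 0$. The parameter $N$ is a tolerance, and it is 0 until Section \ref{err}. Let $M$ be the total size of the items, and let
\[
M_t=\min\Bigl\{M,\ \kappa_t+\sum_{j:\,e_j\leq t}q_j\Bigr\},\qquad
n_c(t)=h_c(t)+|\{j\text{ of color }c: e_j\leq t\}| .
\]
Then $n_c(T)$ is the number of items of color $c$, and $n_c(t)\leq n_c(T)$. An assignment with $\sigma_j\leq e_j$ is a solution if and only if, for each $t$, the items in stages $1,\dots,t$ have total size at most $M_t$ and include at least $n_c(t)$ items of each color $c$.

Introduce \emph{separators} $Z_1,\dots,Z_T$ of color 1 and size $H=2M+2$. Let $\Gamma$ be the sum of the numbers $\gamma_c$ over all items and separators, each taken with its own color. Let $\mu$ be the least even integer greater than $\Gamma+N+2\Delta$. A job of \emph{level} $z$ has due date $\mu z+\Gamma$. Put $z(e)=(e-1)H+M$. The jobs are the following.

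\begin{itemize}
\item Item $j$ of color $c$ gives a carrier $V_c(\mu q_j)$ of level $z(e_j)$.
\item For $c=1,2$ and $k=1,\dots,n_c(T)$, the $k$th \emph{ordinary} partner $U_c$ has level $z(e)$, where $e=\min\{t:n_c(t)\geq k\}$.
\item Separator $Z_t$ gives a carrier $V_1(\mu H)$ of level $tH+M_t$, and an \emph{extra} partner $U_1$ of level $z(t+\chi)$.
\end{itemize}

We identify items and separators with their carriers. The total weight of the jobs is
\[
\Omega=\mu(TH+M)+\Gamma ,
\]
and no due date exceeds $\Omega$.

\begin{lemma}\label{yes}
If the stage problem has a solution, then the jobs have a schedule with $L_{\max}\leq 0$.
\end{lemma}
\begin{proof}
Order the carriers as follows: the items of stage 1, then $Z_1$, the items of stage 2, then $Z_2$, and so on. The $k$th item of color $c$ in this order forms a proper block with the $k$th ordinary partner of color $c$. Each separator forms a proper block with its extra partner. Take the compact schedule of these blocks.

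The block of item $j$ ends by $\mu z(\sigma_j)+\Gamma$, so the item meets its due date. If $n_c(t)\geq k$, then the $k$th item of color $c$ is in one of the stages $1,\dots,t$. So its partner meets its due date too. The block of $Z_t$ ends by $\mu(tH+M_t)+\Gamma$, which is the due date of $Z_t$. If $\chi=1$, then the extra partner is due no earlier than that. If $\chi=0$, then by Lemma \ref{long} it completes at least $\mu H$ before the end of the block, hence by $\mu z(t)+\Gamma$.
\end{proof}

\begin{lemma}\label{no}
If the jobs have a schedule with $L_{\max}\leq N$ in which all blocks are proper, then the stage problem has a solution.
\end{lemma}
\begin{proof}
Since $\mu>\Gamma+N$, a job of level $z$ completes before $\mu(z+1)$. An item or separator of size $q$ has span at least $\mu q$, and the carriers are in distinct blocks. So the size of a carrier together with the sizes of all earlier carriers is at most its level.

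As $M<H$, at most $t-1$ separators precede $Z_t$. The separators thus occur in the order $Z_1,\dots,Z_T$. Let $\sigma_j$ be one more than the number of separators before item $j$. The level of $j$ gives $\sigma_j\leq e_j$. The level of $Z_t$ shows that the items in stages $1,\dots,t$ have total size at most $M_t$.

It remains to count these items. Consider a partner of level at most $z(t)$. It completes before $\mu(z(t)+1)=\mu((t-1)H+H/2)$, so its block does not come after that of $Z_t$. If $\chi=1$, then it is not in the block of $Z_t$ either, since by Lemma \ref{long} it would follow the first task of $Z_t$, whose length is at least $\mu H/2$. Its carrier is therefore an item in stages $1,\dots,t$ or one of $Z_1,\dots,Z_{t-\chi}$.

The partners of level at most $z(t)$ include $t-\chi$ extra partners, all of color 1, and at least $n_c(t)$ ordinary partners of each color $c$. They have distinct carriers of their own colors, and all separators have color 1. Hence the stages $1,\dots,t$ contain at least $n_c(t)$ items of color $c$.
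\end{proof}

\begin{theorem}\label{hard}
For each fixed kit of Lemma \ref{kits}, it is NP-hard in the strong sense to decide whether an instance made of its partners and carriers has a schedule with $L_{\max}\leq 0$.
\end{theorem}
\begin{proof}
Use the construction with $N=0$. A schedule with $L_{\max}\leq 0$ has makespan at most $\Omega$, the total weight. By (K2) and (K3) all its blocks are proper. The theorem follows from Lemmas \ref{stage}, \ref{yes} and \ref{no}.
\end{proof}

\subsection{Absolute error}\label{err}

For arbitrary tasks and a fixed common delay of at least 2, the exponent of $n$ in Lemma \ref{edd} cannot be improved.

\begin{theorem}\label{gap}
Fix $l\geq 2$ and $0<\varepsilon\leq 1$. Unless \textup{P${}={}$NP}, no polynomial algorithm for $1|(a_j,l,b_j)|L_{\max}$ always returns a schedule with maximum lateness at most $n^{1-\varepsilon}$ above the optimum.
\end{theorem}
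\begin{proof}
Take an instance of the stage problem. The number $n_0$ of jobs constructed in Section \ref{inst} does not depend on $N$. Let $N=(4n_0+1)^{\lceil 1/\varepsilon\rceil}$, and use the kit of Lemma \ref{kits}(c) with $a^*=l+N$. Every job then has weight greater than $N$.

Let $\Theta=3\Omega+l$. For $s=1,\dots,N$ take a copy of the jobs with due dates increased by $(s-1)\Theta$, and a \emph{wall} $(\Omega,l,\Omega)$ with due date $s\Theta$. Give each wall the weight $2\Omega+l$. A wall is isolated, by Lemma \ref{long} and because every span exceeds $l$. So every block is at least as long as its weight. The number of jobs is $n\leq 2Nn_0$, and $n^{1-\varepsilon}\leq 2n_0N^{1-\varepsilon}<N/2$.

If the stage problem has a solution, then Lemma \ref{yes} gives $L_{\max}\leq 0$ by alternating copies and walls. It now suffices to show that a schedule with $L_{\max}<N/2$ implies a solution.

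We claim that in such a schedule the jobs before wall $s$ are exactly the copies $1,\dots,s$ and the walls $1,\dots,s-1$. Assume this for the walls below $s$. By their weights, the first $s-1$ copies and walls end no earlier than $(s-1)\Theta$, and all other jobs follow them. A job of copy $s$ placed after any further wall would complete after $(s-1)\Theta+2\Omega$, with lateness greater than $\Omega>N$. So copy $s$ precedes wall $s$. Wall $s$ and the jobs now known to precede it have total weight $s\Theta$. Any additional job before it would make its lateness greater than $N$. This proves the claim.

Each copy $s$ is thus scheduled on its own, from time $(s-1)\Theta$ or later. If every copy had a block that is not proper, then the last wall would have lateness at least $N/2$. So some copy has only proper blocks. Shift it to the left by $(s-1)\Theta$ and apply Lemma \ref{no}.
\end{proof}

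\section{General instances. The classification}\label{G}

A \emph{class} is specified by dividing the three entries of a triplet into groups of entries that must be equal, and by declaring each group either common to all jobs or job-dependent. Common values are part of the input. There are $8+3\cdot 4+2=22$ classes. The \emph{degree} of a class is its number of job-dependent groups. Fifteen classes have degree at most 1, and the other seven are named in the theorem.

\begin{theorem}\label{main}
Fix $\Delta\geq 1$. Consider the minimization of $L_{\max}$ on one machine for coupled tasks with positive integer processing times and delays, and with all delays at most $\Delta$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every class of degree at most 1 is polynomial.
\item Each of the classes
\[
(a_j,l_j,b_j),\quad (a_j,l,b_j),\quad (a,l_j,b_j),\quad (a_j,l_j,b),\quad (p_j,p_j,b_j),\quad (a_j,p_j,p_j)
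\]
is polynomial for $\Delta=1$ and NP-hard in the strong sense for $\Delta\geq 2$.
\item The class $(p_j,l_j,p_j)$ is polynomial for $\Delta\leq 3$ and NP-hard in the strong sense for $\Delta\geq 4$.
\end{enumerate}
The minimization of $C_{\max}$ is polynomial in all these cases.
\end{theorem}
\begin{proof}
(i) We show that every instance is nearly agreeable with $E=\emptyset$, so that Theorem \ref{near} applies. If no group is job-dependent, or if the job-dependent group contains the delay, then the delay of a job determines its triplet. Take $F=\emptyset$. Otherwise let $F$ consist of the jobs whose job-dependent value exceeds $\Delta$. They have one shape, with a long task, and are comparable under $\preceq$. In both cases, jobs outside $F$ that have the same shape have the same triplet, so they are agreeable.

(ii) The case $\Delta=1$ is Theorem \ref{unit}. For $\Delta\geq 2$ apply Theorem \ref{hard} with the following kits of Lemma \ref{kits}, all of which have delays at most 2. Kit (c) with $l=2$ and $a^*=3$ lies in the first two classes. Kits (a) and (b) with $(f_c,g_c)=(2,c)$ lie in $(a,l_j,b_j)$ and $(a_j,l_j,b)$, respectively. With $(f_c,g_c)=(c,c)$ they lie in $(p_j,p_j,b_j)$ and $(a_j,p_j,p_j)$.

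(iii) Hardness follows from Theorem \ref{hard} with kit (d). For the algorithm it suffices to take $\Delta=3$. If $p_j>3$, then by Lemma \ref{long} all other jobs in the block of $j$ lie in its delay. Every span is at least 3, so such a job is isolated if $l_j\leq 2$. Put these jobs in $E$, and put the jobs with $p_j>3$ and $l_j=3$ in $F$. The remaining jobs have no long task, so those of the same shape have the same triplet. Theorem \ref{near} applies.

The last statement is Corollary \ref{cmax}.
\end{proof}

For jobs of the form studied in \cite{K26}, the boundary lies between one value of $p$ and any two.

\begin{corollary}
Fix a finite nonempty set $\mathcal{P}$ of positive integers. With positive integers $b_j$, the problem $1|(p_j,p_j,b_j),\,p_j\in\mathcal{P}|L_{\max}$ is polynomial if $|\mathcal{P}|=1$ and NP-hard in the strong sense otherwise.
\end{corollary}
\begin{proof}
The first part is a case of Theorem \ref{main}(i). For the second, take distinct $p,p'\in\mathcal{P}$ and apply Theorem \ref{hard} to kit (a) with $(f_1,g_1)=(p,p)$ and $(f_2,g_2)=(p',p')$.
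\end{proof}

\section{Conclusion}

With positive integer data and delays bounded by a constant, makespan is polynomial for coupled tasks, and the complexity of maximum lateness is governed by the number of job-dependent parameters. One parameter leaves the problem polynomial for every bound. Two make it NP-hard in the strong sense from bound 2 on, or from bound 4 on when the two tasks of each job are equal. The hardness proofs concern the question whether all due dates can be met, so they also apply to total tardiness and to the number of tardy jobs.

Two questions are left open. The degree of the polynomial in Theorem \ref{near} grows with $\Delta$, and we do not know whether it can be made independent of $\Delta$ for the classes $(a,l,b_j)$ or $(1,l_j,1)$. Also, Theorem \ref{gap} uses both long first tasks and long second tasks. A much smaller absolute error may be attainable when only the second tasks are long.

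\end{document}
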